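# Anti-concentration of Gaussian suprema via an independent copy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Chetverikov and Kato based their construction of honest confidence bands on an anti-concentration inequality for the supremum of a separable Gaussian process with unit variances. We give a short proof of this inequality in its sharp form. Adding a small independent copy to the process has the same effect in law as dilating it, and the inequality follows by comparing the two operations on one convex function of a real variable. The comparison applies to the process directly. It needs no finite-dimensional version of the inequality, no density formula, no concentration inequality, no smoothing of the maximum and no integration by parts.

## 1. Introduction

Let $X=(X_t)_{t\in T}$ be a separable centered Gaussian process with unit variances, and suppose that $Z:=\sup_{t\in T}X_t$ is finite almost surely. We ask how much probability $Z$ can place on a short interval. Chernozhukov, Chetverikov and Kato [2, Theorem 2.1] showed that $\mathrm E[Z]$ is finite and that

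$$
\sup_{x\in\mathbb R}\mathrm P(|Z-x|\le\varepsilon)\le 4\varepsilon\,(\mathrm E[Z]+1),\qquad \varepsilon\ge 0. \tag{1}
$$

This is the central theorem of their paper. It controls the effect of a small error in a critical value on the coverage of a confidence band, and so removes the need for an extreme value limit.

The proofs of (1) known to us first treat a finite set $T$, in one of two ways.

1. *Density method* [3]. Show that the maximum has a density equal to the normal density times a nondecreasing function. Bound this density by a tail probability through Mills' ratio, and apply the Gaussian concentration inequality.
2. *Smoothing method* [5]. Replace the maximum by its log-sum-exp approximation, compute the gradient and Laplacian, and integrate by parts. Then remove the smoothing of the maximum and that of the test function, checking that ties and atoms are negligible.

In both cases a further limit leads from finite sets to processes.

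The purpose of this note is to give a direct proof. Let $Y$ be an independent copy of $X$, and consider the supremum of $X+sY$ for small $s>0$. It has the law of $\sqrt{1+s^2}\,Z$. It also dominates in law $Z$ plus an independent $N(0,s^2)$ noise, because one may keep an index at which $X$ is nearly largest. Now take a nondecreasing convex function whose second derivative is the indicator of an interval $I$ of length $\ell$. To leading order, the noise raises the expectation of this function by $\frac12s^2\,\mathrm P(Z\in I)$, while the dilation raises it by at most $\frac12s^2\ell\,\mathrm E[\max(Z,0)]$. Hence

$$
\mathrm P(Z\in I)\le \ell\,\mathrm E[\max(Z,0)], \tag{2}
$$

which is stronger than (1). The rigorous argument consists of displays (4)–(6) below and Fatou's lemma.

### 1.1. Related references

The study of the density of a Gaussian supremum is classical; see Tsirel'son [12]. Inequality (1) was proved for finite $T$ in [3, Theorem 3] and extended to processes in [2]. Giessing [8] obtained a version with a larger constant from bounds in terms of $\operatorname{Var}(Z)$. Cattaneo, Masini and Underwood [1, Lemma C.10] treat processes with general means and variances.

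The closest work, and the simplest earlier proof that we know, is that of Chernozhukov and Koike [5, Theorem 1]; see also [4, Lemma 1 and Appendix C]. They prove (2) for finite $T$ and arbitrary means by the smoothing method. Thus the sharp form of the bound is not new, and our contribution is the proof. Our inequality (5) can be read as a finite-difference counterpart of their integration by parts. Because it involves no derivative of the supremum, there is nothing to smooth and no need to make $T$ finite.

Perturbation by an independent copy is a familiar device. Ding, Eldan and Zhai [6, Theorem 1.8] used it to bound $\operatorname{Var}(Z)$ from below in terms of $\mathrm E[Z]$, and their argument is reused in [8]. Kane [9] combined such perturbations with dilations to bound Gaussian surface areas. The integrability of $Z$ is due to Landau and Shepp [10] and Fernique [7]. We include a first-moment version of Fernique's rotation argument so that the note is self-contained.

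### 1.2. Organization of the paper

Section 2 states the inequality and its version for absolute values. Appendix A recalls why the supremum is integrable. Appendix B contains the proofs.

### 1.3. Notation

For real $a,b$, put $a_+:=\max(a,0)$ and $a\wedge b:=\min(a,b)$. For a function $z$ on a set $S$, put $\|z\|_S:=\sup_{t\in S}|z_t|$. Equality in law is written $\stackrel d=$. All index sets are nonempty.

## 2. Anti-concentration of suprema of Gaussian processes

We keep the terminology of [2].

**Definition 2.1** (Lévy concentration function). For a separable process $X=(X_t)_{t\in T}$ and $\varepsilon\ge0$, put

$$
p_\varepsilon(X):=\sup_{x\in\mathbb R}\mathrm P\Big(\Big|\sup_{t\in T}X_t-x\Big|\le\varepsilon\Big).
$$

We write $p_\varepsilon(|X|)$ for the same quantity formed from $(|X_t|)_{t\in T}$.

The next two statements contain Theorem 2.1 and Corollary 2.1 of [2], under the same hypotheses.

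**Theorem 2.1** (Anti-concentration for Gaussian suprema). *Let $X=(X_t)_{t\in T}$ be a separable Gaussian process on a semimetric space $T$, with each $X_t$ standard normal. Suppose that $Z:=\sup_{t\in T}X_t<\infty$ a.s. Then $a(X):=\mathrm E[Z]\in[0,\infty)$, and for every $\varepsilon\ge0$,*

$$
p_\varepsilon(X)\le 2\varepsilon\,\mathrm E[Z_+]\le 2\varepsilon\Big(a(X)+\frac1{\sqrt{2\pi}}\Big)\le 4\varepsilon\,(a(X)+1). \tag{3}
$$

**Corollary 2.1.** *Under the same assumptions, $a(|X|):=\mathrm E[\|X\|_T]\in[\sqrt{2/\pi},\infty)$, and for every $\varepsilon\ge 0$,*

$$
p_\varepsilon(|X|)\le 2\varepsilon\,a(|X|).
$$

**Comment 2.1** (Sharpness). If $T$ is a single point, then $p_\varepsilon(X)/(2\varepsilon)\to(2\pi)^{-1/2}=\mathrm E[Z_+]$ as $\varepsilon\downarrow0$. So the first constant in (3) cannot be lowered, as noted in [5].

**Comment 2.2** (Confidence bands). The Gaussian processes $G_{n,f}$ that approximate the studentized density estimator in [2] satisfy $a(|G_{n,f}|)\le C_1\sqrt{\log n}$. Corollary 2.1 then gives $p_\varepsilon(|G_{n,f}|)\le2C_1\varepsilon\sqrt{\log n}$, uniformly in $f$. This is the generalized Smirnov–Bickel–Rosenblatt condition [2, Condition H2(b)], with constant $2C_1$. We do not revisit the coupling and bias arguments that are combined with it there.

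## Appendix A: A technical tool

The following classical fact [7, 10] is used only to ensure that the expectations above are finite.

**Lemma A.1.** *Let $X=(X_t)_{t\in T}$ be a centered Gaussian process on a countable set $T$, with $\sup_tX_t<\infty$ a.s. Then $\mathrm E[\|X\|_T]<\infty$.*

*Proof.* Since $-X\stackrel d=X$, we have $\|X\|_T<\infty$ a.s. Choose $M>0$ with $\mathrm P(\|X\|_T>M)\le1/6$. Let $Y$ be an independent copy of $X$, and write $\|\cdot\|=\|\cdot\|_S$ for a finite $S\subset T$. Then

$$
\|X\|\le \big(\|X\|\wedge\|Y\|\big)+\big(\|X+Y\|\wedge\|X-Y\|\big).
$$

This is trivial if $\|X\|\le\|Y\|$, and is the triangle inequality otherwise. Now $(X+Y,X-Y)\stackrel d=\sqrt2\,(X,Y)$, and $\|X\|\wedge\|Y\|\le M+\|X\|1\{\|Y\|>M\}$. Therefore

$$
\mathrm E[\|X\|]\le(1+\sqrt2)\,\mathrm E\big[\|X\|\wedge\|Y\|\big]\le 3M+\tfrac12\mathrm E[\|X\|].
$$

The left side is finite, so it is at most $6M$. Let $S\uparrow T$ and use monotone convergence. $\square$

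## Appendix B: Proofs for Section 2

By separability, the suprema of $X$ and $|X|$ agree a.s. with their suprema over a fixed countable subset of $T$. It therefore suffices to prove both statements for an arbitrary countable index set $T$.

*Proof of Theorem 2.1.* By Lemma A.1, $Z$ is integrable. Let $Y$ be a copy of $X$ and let $\xi\sim N(0,1)$, with $X,Y,\xi$ independent. Fix an open interval $I=(b,b+\ell)$ and put

$$
\psi(z):=\int_I(z-u)_+\,du .
$$

This function is nondecreasing, convex and $\ell$-Lipschitz, and it equals $(z-b)^2/2$ on $I$.

Let $s>0$ and $g(z):=\mathrm E[\psi(z+s\xi)]$. Each $Y_t$ is standard normal, and $g$ is continuous and nondecreasing. Hence, a.s.,

$$
\mathrm E\Big[\psi\Big(\sup_t(X_t+sY_t)\Big)\,\Big|\,X\Big]\ \ge\ \sup_t\mathrm E[\psi(X_t+sY_t)\mid X]\ =\ \sup_t g(X_t)\ =\ g(Z). \tag{4}
$$

Take expectations. Since $X+sY\stackrel d=\sqrt{1+s^2}\,X$, and $\sqrt{1+s^2}\,z\le z+\frac12s^2z_+$ for all real $z$, we get

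$$
\mathrm E[\psi(Z+s\xi)]\ \le\ \mathrm E\big[\psi\big(\sqrt{1+s^2}\,Z\big)\big]\ \le\ \mathrm E[\psi(Z)]+\tfrac12s^2\ell\,\mathrm E[Z_+]. \tag{5}
$$

The same holds with $-\xi$ in place of $\xi$. Adding the two inequalities gives

$$
\mathrm E\bigg[\frac{\psi(Z+s\xi)+\psi(Z-s\xi)-2\psi(Z)}{s^2}\bigg]\ \le\ \ell\,\mathrm E[Z_+]. \tag{6}
$$

The fraction is nonnegative by convexity. On the event $\{Z\in I\}$ it equals $\xi^2$ as soon as $s$ is so small that $Z\pm s\xi\in I$. Fatou's lemma along $s=1/n$ therefore yields

$$
\mathrm P(Z\in I)=\mathrm E\big[\xi^2\,1\{Z\in I\}\big]\le \ell\,\mathrm E[Z_+].
$$

For every $\ell>2\varepsilon$, the interval $[x-\varepsilon,x+\varepsilon]$ lies in an open interval of length $\ell$. This proves the first inequality in (3). Finally, $Z\ge X_{t_0}$ for any fixed $t_0\in T$. Thus $a(X)\ge0$, and

$$
\mathrm E[Z_+]-a(X)=\mathrm E[(-Z)_+]\le\mathrm E[(-X_{t_0})_+]=1/\sqrt{2\pi},
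$$

which gives the rest of (3). $\square$

*Proof of Corollary 2.1.* The countable family $(\pm X_t)_{t\in T}$ is jointly Gaussian with standard normal marginals. Its supremum is $\|X\|_T$, which is nonnegative and, by Lemma A.1, integrable. Apply the first inequality in (3) to this family. Moreover, $a(|X|)\ge\mathrm E[|X_{t_0}|]=\sqrt{2/\pi}$. $\square$

The proofs are now complete. The two remaining comments relate them to the earlier methods.

**Comment B.1** (Nonzero means). Let $T$ be countable, let $(\mu_t)_{t\in T}$ be real numbers bounded above, and put $Z^\mu:=\sup_t(X_t+\mu_t)$. This variable is integrable, since $|Z^\mu-\sup_t\mu_t|\le\|X\|_T$. Display (4) holds with $X_t+\mu_t$ and $Z^\mu$ in place of $X_t$ and $Z$. In (5) one uses

$$
\sup_t\big(\sqrt{1+s^2}\,X_t+\mu_t\big)\le Z^\mu+\tfrac12s^2Z_+ .
$$

The same proof then gives $\mathrm P(Z^\mu\in I)\le\ell\,\mathrm E[Z_+]$. For finite $T$ this is the inequality of [5, Theorem 1].

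**Comment B.2** (The regression route). For $T=\{1,\dots,p\}$, the regression underlying the density method of [3] can also be made to yield (2). Let $A_j$ be the event that $j$ is the first maximizer. Condition on the residuals $X_k-\mathrm E[X_kX_j]X_j$, $k\le p$, which are jointly independent of $X_j$. Each difference $X_j-X_k$ is then nondecreasing in $X_j$. So $A_j=\{X_j\in H\}$ for an upper half-line $H$, possibly empty or all of $\mathbb R$.

For nonempty $H$, the standard normal density $\phi$ satisfies $\sup_H\phi=\int_Hu_+\phi(u)\,du$. It follows that $\mathrm P(\{Z\in I\}\cap A_j)\le\ell\,\mathrm E[Z_+1_{A_j}]$, and one sums over $j$. Shen [11, Theorem 2.1 and Remark 1] uses such a sum over disjoint threshold events to study gaps between order statistics. This route requires a maximizer, a regression for each coordinate and a passage from finite sets to processes, none of which is needed in (4)–(6).

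## References

[1] Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

[2] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42** 1787–1818.

[3] Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162** 47–70.

[4] Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[5] Chernozhukov, V. and Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

[6] Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* **43** 3468–3493.

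[7] Fernique, X. (1970). Intégrabilité des vecteurs gaussiens. *C. R. Acad. Sci. Paris Sér. A-B* **270** A1698–A1699.

[8] Giessing, A. (2023). Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119.

[9] Kane, D. M. (2009). The Gaussian surface area and noise sensitivity of degree-$d$ polynomials. arXiv:0912.2709.

[10] Landau, H. J. and Shepp, L. A. (1970). On the supremum of a Gaussian process. *Sankhyā Ser. A* **32** 369–378.

[11] Shen, S. (2027). Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832.

[12] Tsirel'son, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Teor. Veroyatnost. i Primenen.* **20** 865–873.
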